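\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bB}{\bs{B}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bQ}{\bs{Q}}
\newcommand{\bR}{\bs{R}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\bPi}{\bs{\Pi}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\En}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Capacity Scaling of Distributed Gaussian MIMO Channels Under Interference Constraints}
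\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian MIMO downlink is studied in which the transmit antennas are split among radio units with finite fronthaul, and the signal obeys a total power constraint and any number of interference power constraints. For arbitrary channels to the primary users and almost all channels to the secondary receivers, the capacity region is determined to first order, uniformly in the power, interference and fronthaul budgets. It is given by an explicit polytope built from the null spaces of the primary users. With zero interference and unlimited power, the region is found exactly, in terms of Brascamp--Lieb exponents. The cut-set bound can exceed the capacity by a factor proportional to the number of units, and Gaussian fronthaul compression can lose a factor proportional to the number of antennas. For some exceptional channels, the capacity is a sum-difference constant from the Kakeya problem. The exact order of the second term is also found when all terminals have one antenna, the fronthaul links are equal and no interference is allowed. For one receiver, $K\ge2$ primary users, $m\ge K+2$ units and fronthaul $(\log P)/(m-K)$, almost every channel has capacity $\log P-\Theta((\log P)^{\tau/(\tau+1)})$ at power $P$, where $\tau=(K-1)(m-K-1)$.
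\end{abstract}

\section{Introduction}

A secondary system may reuse an occupied band if it keeps the interference to primary users small, and multiple antennas let it do so by forming nulls. For a co-located array, this situation is well understood. Gaussian signaling is optimal under a total power constraint (TPC) and interference power constraints (IPCs), and the capacity is the value of a convex problem \cite{ZL}. Loyka \cite{Loyka} expressed the optimal covariance through dual variables and identified the linear-algebraic structure that makes spectrum sharing possible. The capacity grows without bound with the transmit power exactly when some direction that no primary user sees is seen by the secondary receiver.

This answer assumes that every antenna knows the message. In cloud and cell-free architectures, the antennas belong to separate radio units, which a central processor feeds over fronthaul links of finite capacity. Without IPCs, one can precode centrally and compress the antenna signals \cite{Park}. Schemes of this kind with Gaussian codebooks come within a constant of the cut-set bound \cite{LKK,PY,GHK}, and some exact capacities are known \cite{SBK}. These results do not extend to IPCs, because the units must cancel each other at the primary users and compression noise does not cancel. Networks with constraints on received power were studied in \cite{Gastpar}. To our knowledge, however, even the degrees of freedom of a fronthaul-limited array under IPCs have not been determined.

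Here we find the spectrum-sharing potential of such an array. The numbers of units, receivers, primary users and antennas are arbitrary, and so are the primary channels. The secondary channels must satisfy an explicit general-position condition, which holds almost everywhere. Theorem~\ref{thm.main} gives the capacity region up to an arbitrarily small fraction of the sum rate, plus a constant that does not depend on any budget. With zero interference and unlimited power, Proposition~\ref{prop.exact} gives the region exactly. Several properties follow that have no counterpart in the co-located or unconstrained settings:
(i) the cut-set bound can be loose by a factor $L/4$ for $L$ units with sufficiently many antennas;
(ii) with generic single-antenna terminals, $K$ primary users cost, to first order, the fronthaul of the $K$ best-connected units;
(iii) Gaussian compression can lose a factor $m/4$ with $m$ antennas;
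(iv) outside general position, the capacity depends on the arithmetic of the channel gains;
(v) the first-order formula is not accurate to within a constant. Theorem~\ref{thm.second} finds the exact order of the gap for generic single-antenna terminals with equal fronthaul and zero interference.

The proofs draw on several earlier ideas. The converse is a multi-scale entropy form \cite{CC} of the Brascamp--Lieb inequality. It is proved by the critical-subspace induction of \cite{BCCT}; see \cite{Vald} for the restriction to a lattice of subspaces and \cite{Mald} for the localized inequality. The codes use monomial constellations, as in interference alignment \cite{CJ,Mot} and aligned neutralization \cite{Gou}. The link between degrees of freedom and entropies of sums appears in \cite{WSV}. We combine the constellations with random gains and estimate collision probabilities in the spirit of \cite{Kauf}, so that Theorem~\ref{thm.main} needs no Diophantine assumption on the primary channels. Theorem~\ref{thm.second} uses the weak polynomial Freiman--Ruzsa theorem \cite{GGMT} and a metric transcendence measure \cite{Amo}. Its combinatorial antecedent is the study of sums of transcendental dilates, see \cite{CL} and the references there.

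\textit{Notations}: bold capital and lower-case letters are matrices and vectors; $\bA^+$, $|\bA|$ and $\|\bA\|$ are the conjugate transpose, determinant and Frobenius norm; $(x)_+=\max\{x,0\}$; $\lfloor\bA\rfloor$ rounds down the real and imaginary parts of all entries; $\En$ is discrete entropy; logarithms are natural. The letter $c$ denotes positive constants that may change from line to line. They may depend on the channel matrices and on the partition into units, but never on the budgets or the block length.

\section{Channel Model}

There are $m$ transmit antennas, partitioned among $L$ units. The matrix $\bPi_l$ selects the antennas of unit $l$. Secondary receiver $j=1..J$ has $n_j$ antennas and observes
\begin{align}
\by_j=\bH_{1j}\bx+\bs\xi_j,
\end{align}
where $\bs\xi_j$ is white complex Gaussian noise of unit variance. The channel to primary user $k=1..K$ is $\bH_{2k}$. All channels are fixed and known. For a set $S$ of receivers, $\bH_S$ stacks their channel matrices, $n_S=\sum_{j\in S}n_j$, and $R(S)=\sum_{j\in S}R_j$ is the sum of their rates. The sum of all rates is $R_\Sigma$.

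The central processor holds an independent uniform message for each receiver. Over $N$ channel uses, it sends unit $l$ one of at most $e^{NF_l}$ indices, from which the unit forms its signal. Equivalently, a code maps the messages to an $m\times N$ matrix $\bX$ such that
\begin{align}
\label{eq.FH}
\bPi_l\bX\ \text{takes at most}\ e^{NF_l}\ \text{values},\quad l=1..L.
\end{align}
The TPC and IPCs are
\begin{align}
\label{eq.PC}
\E\|\bX\|^2\le NP_T,\qquad \E\|\bH_{2k}\bX\|^2\le NP_{Ik},\quad k=1..K.
\end{align}
The capacity region $\sC$ is the closure of the set of rate vectors achievable with vanishing average error probability. For $J=1$, the capacity is denoted by $C$. By $P_T=\infty$ we mean the closure of the union of the regions over all finite $P_T$. The model of \cite{Loyka} is the case $J=1$, $F_l=\infty$.

Let $\mathbb F\subset\mathbb C$ be the field generated by the entries of all $\bH_{2k}$. A subspace of $\mathbb C^m$ is called \emph{rational} if it has a basis in $\mathbb F^m$. The kernels of $\bH_{2k}$ and $\bPi_l$ are rational, and so are sums and intersections of rational subspaces. The secondary channels are in \emph{general position} if
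\begin{align}
\label{eq.GP}
\dim \bH_SU=\min\{n_S,\dim U\}\quad\text{for all $S$ and all rational $U$}.
\end{align}
There are only countably many rational subspaces. Hence, whatever the primary channels are, \eqref{eq.GP} holds for Lebesgue-almost all secondary channels. For one single-antenna receiver, it says that the $m$ channel gains are linearly independent over $\mathbb F$.

\section{Capacity Region Under the TPC, IPCs and Finite Fronthaul}

Number the primary users so that $P_{I1}\le\dots\le P_{IK}$, and define the levels
\begin{align}
s_0=0,\qquad s_k=\log(1+\min\{P_{Ik},P_T\}),\ k=1..K,\qquad s_{K+1}=\log(1+P_T).
\end{align}
They divide the logarithmic power range into layers $i=0..K$ of height $\Delta_i=s_{i+1}-s_i$. A signal in layer $i$ is too strong for the first $i$ primary users, so we associate with this layer the space
\begin{align}
\sN_i=\bigcap_{k\le i}\ker\bH_{2k},\qquad \sN_0=\mathbb C^m.
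\end{align}
An \emph{allocation} assigns weights $w_i(V)\ge0$ to finitely many subspaces $V\subset\sN_i$, for each $i$, subject to
\begin{align}
\label{eq.alloc}
\sum_Vw_i(V)\le\Delta_i\quad\forall i,\qquad \sum_{i,V}w_i(V)\dim\bPi_lV\le F_l\quad\forall l.
\end{align}
Its payload in layer $i$ is $b_i=\sum_Vw_i(V)\dim V$. Let $\sR$ be the set of non-negative rate vectors that satisfy, for some allocation,
\begin{align}
\label{eq.region}
R(S)\le n_Ss_i+\sum_{i'=i}^Kb_{i'}\qquad\forall S,\quad i=0..K+1.
\end{align}
A subspace enters only through the integers $\dim V$ and $\dim\bPi_lV$, which take finitely many values. Thus $\sR$ is a polytope described by a finite linear program.

\begin{thm}
\label{thm.main}
Let the primary channels be arbitrary. The following hold for all $P_T,P_{Ik},F_l\ge0$.

1. For any secondary channels, if $(R_j)\in\sC$, then $((R_j-c)_+)\in\sR$.

2. For secondary channels in general position and any $\eps>0$, if $(R_j)\in\sR$, then $((R_j-\eps R_\Sigma-c_\eps)_+)\in\sC$.

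The constants depend only on the channels, the partition into units and, for $c_\eps$, on $\eps$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

Signaling in a subspace $V$ thus delivers $\dim V$ streams, while unit $l$ pays only for the $\dim\bPi_lV$ dimensions that it radiates. To first order, it pays nothing for the precision needed to form the nulls. In general position, we note the following.

$\bullet$ Let $P_T=P$, $P_{Ik}=P^{\beta_k}$ with $0\le\beta_k\le1$, and $F_l=f_l\log P$. As $P\to\infty$, $\sC/\log P$ converges to the polytope $\sR$ with $s_k=\beta_k$, $s_{K+1}=1$, $F_l=f_l$. This is the entire degrees-of-freedom region.

$\bullet$ For $J=1$ and $F_l=\infty$, the largest rate in $\sR$ is $\sum_i\min\{n_1,\dim\sN_i\}\Delta_i$. For fixed $P_{Ik}$, it is unbounded in $P_T$ if and only if $\sN_K\neq\{0\}$, in agreement with \cite[Prop.~1]{Loyka}.

$\bullet$ The codes in part 2 satisfy the TPC and IPCs in every channel use. The theorem therefore also holds under peak constraints.

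\subsection{The interference-limited regime}

When the power is unlimited, the relative loss $\eps$ disappears. Define
\begin{align}
\label{eq.Cinf}
C_\infty=\min\Big\{\sum_l\mu_lF_l:\ \mu_l\ge0,\ \ \dim V\le\sum_l\mu_l\dim\bPi_lV\ \ \forall V\subset\sN_K\Big\}.
\end{align}
The feasible $\mu_l$ are those that satisfy the Brascamp--Lieb dimension conditions \cite{BCCT} for the maps $\bPi_l$ on the common null space.

\begin{prop}
\label{prop.exact}
Let $P_T=\infty$ and let the secondary channels be in general position. If all $P_{Ik}=0$, then
\begin{align}
\sC=\{(R_j):\ R_j\ge0,\ R_\Sigma\le C_\infty\}.
\end{align}
For arbitrary $P_{Ik}$, the sum capacity lies between $C_\infty$ and $C_\infty+m\log(1+P_{IK})+c$.
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

For $J=1$, the cut-set bound is the maximum, over input distributions satisfying the TPC and IPCs, of
\begin{align}
\label{eq.cut}
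\min_{\Omega\subset\{1..L\}}\ \sum_{l\in\Omega}F_l+I(\bx;\by_1\,|\,\bPi_l\bx,\ l\in\Omega).
\end{align}
With zero interference and unlimited power, it amounts to allowing only $\mu_l\in\{0,1\}$ in \eqref{eq.Cinf}. Fractional values can do much better.

\begin{cor}
\label{cor.cut}
For any $2\le q\le L$, there is a channel with one receiver and $L$ units of $\binom{L-1}{q-1}$ antennas each such that, for $F_l=F$, $P_{Ik}=0$ and $P_T=\infty$, the capacity is $LF/q$ and the cut-set bound is at least $(L-q+1)F$.
\end{cor}
\begin{proof}
See Appendix.
\end{proof}

For three units with two antennas each, the two values are $3F/2$ and $2F$. For $q=L/2$, their ratio exceeds $L/4$. By Proposition~\ref{prop.exact}, these ratios persist for any fixed $P_{Ik}>0$ as $F\to\infty$.

Next, we show that a condition such as \eqref{eq.GP} is needed.

\begin{prop}
\label{prop.all}
Let $J=1$, $P_T=\infty$, $P_{Ik}=0$, $F_l=F$ and $\sN_K\neq\{0\}$. For any secondary channel $\bH_1$,
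\begin{align}
\label{eq.SD}
C=F\,\sup_{\bv}\frac{\En(\bH_1\bv)}{\max_l\En(\bPi_l\bv)},
\end{align}
where $\bv$ ranges over non-constant random vectors with finitely many values in $\sN_K$.
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

As an example, take three single-antenna units and one primary user who forces $x_3=x_1+x_2$. A receiver in general position has $C=2F$. If the receiver sees $x_1-x_2$ instead, then $C/F$ is the sum-difference constant $\mathrm{SD}(\{0,1,\infty\};-1)$ of \cite{Tao}. (Complex values can be replaced by rational ones through a generic $\mathbb Q$-linear map.) This constant lies between $1.77$ \cite{Lemm} and $11/6$ \cite{KT}. Adding units that must send $x_1+rx_2$, with $r$ rational, gives the other sum-difference constants, which are the subject of the arithmetic Kakeya conjecture. An explicit formula valid for \emph{all} channels would have to evaluate them.

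\section{Single-Antenna Units}

The linear program has a closed-form solution when every unit and every primary user has one antenna. In this section, $L=m$, $J=1$, $\bH_2$ is the $K\times m$ matrix with rows $\bH_{2k}$, and $d=m-K\ge1$.

For comparison, we also consider Gaussian multivariate compression \cite{Park}. There, $\bx$ is Gaussian with covariance $\bR>0$, and the rate $R$ satisfies $R\le I(\bx;\by_1)$ and
\begin{align}
\label{eq.MC}
R+\sum_l\log r_l-\log|\bR|\le\sum_lF_l,
\end{align}
where $r_l$ are the diagonal entries of $\bR$.

\begin{prop}
\label{prop.single}
Let all $K\times K$ minors of $\bH_2$ be non-zero, let the secondary channel be in general position, and let $F_1\le\dots\le F_m$. Set $s=\log(1+P_T)$ and
\begin{align}
\label{eq.Cbar}
\bar C=\min\Big\{n_1s,\ \sum_{l=1}^{m-K}\min\{F_l,s\}\Big\}.
\end{align}

1. The capacity satisfies $(1-\eps)\bar C-c_\eps\le C\le\bar C+m\log(1+P_{IK})+c$.

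2. If $n_1=1$ and $F_l=F$, Gaussian multivariate compression achieves at most $mF/(K+1)+c'$, where $c'$ depends only on the channels and the $P_{Ik}$.
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

The $K$ largest fronthaul capacities do not appear in \eqref{eq.Cbar}. With equal links, fixed $P_{Ik}$ and enough power, the capacity is about $(m-K)F$. For $K=m/2$ and large $F$, this is more than $m/4$ times the rate of Gaussian compression.

\section{Transition to the Interference-Limited Regime}

In the full-rank solution of \cite[Prop.~4]{Loyka}, the TPC becomes redundant at a finite power. A distributed array can behave very differently: its capacity may approach the ceiling only as a small negative power of $\log P_T$.

\begin{thm}
\label{thm.second}
Consider $m$ units, $K$ primary users and one receiver, all with a single antenna. Let $K\ge2$, $d=m-K\ge2$, $P_{Ik}=0$, $F_l=F$, and $\tau=(K-1)(d-1)$. For almost all $(\bH_1,\bH_2)$, there are $c_1,c_2>0$ such that
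\begin{align}
\label{eq.second}
\frac{c_1F}{(\log P_T)^{1/(\tau+1)}}\le dF-C\le\frac{c_2F}{(\log P_T)^{1/(\tau+1)}}
\end{align}
whenever $1\le F\le(\log P_T)/d$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

At $F=(\log P_T)/d$, where the power and fronthaul limits meet, this gives
\begin{align}
C=\log P_T-\Theta\big((\log P_T)^{\tau/(\tau+1)}\big).
\end{align}
For four units and two primary users, the loss is of order $\sqrt{\log P_T}$. In particular, part 2 of Theorem~\ref{thm.main} is false with $\eps=0$. The integer $\tau$ counts the parameters of the null space that remain after each antenna signal is rescaled. The left inequality in \eqref{eq.second} uses exact nulls, and we do not claim it for $P_{Ik}>0$.

\section{Appendix}

\subsection{Three Lemmas}

\begin{lemma}
\label{lem.ent}
Let $\bs Z$ be a random $q\times N$ matrix of Gaussian integers. If $\E\|\bs Z-\phi(Y)\|^2\le Np$ for some function $\phi$ of a random variable $Y$, then $\En(\bs Z|Y)\le Nq(\log(1+p)+c)$.
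\end{lemma}
\begin{proof}
Add to each entry an independent variable uniform on the unit square centered at $0$. The conditional differential entropy of the sum equals $\En(\bs Z|Y)$. Subtract $\phi(Y)$ and apply the Gaussian maximum-entropy bound.
\end{proof}

In the next lemma and its applications, $a\lesssim b$ means $a\le b+c$, where $c$ may also depend on the subspaces appearing in the inequality.

\begin{lemma}
\label{lem.BL}
Let $E$ be a rational subspace, $\sK_l=E\cap\ker\bPi_l$, and $\Delta,f_l\ge0$. Let $h$ be a real function on the rational subspaces of $E$ such that

(a) $h(U\cap V)+h(U+V)\lesssim h(U)+h(V)$;

(b) $0\lesssim h(U)-h(V)\lesssim\Delta(\dim V-\dim U)$ for $U\subset V$;

(c) $h(\sK_l)-h(E)\lesssim f_l$.

\noindent Then there are weights $w(V)\ge0$ on finitely many rational $V\subset E$ with
\begin{align}
\label{eq.BL}
\sum_Vw(V)\le\Delta,\qquad\sum_Vw(V)\dim\bPi_lV\le f_l,\qquad h(0)-h(E)\lesssim\sum_Vw(V)\dim V.
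\end{align}
The last constant depends only on $E$, the $\bPi_l$ and the constants in (a)--(c). It is zero if those constants are zero.
\end{lemma}
\begin{proof}
For rational $U\subset U'\subset E$, let $\sP(U,U')$ be the set of $(\gamma,\mu_1,..,\mu_L)\ge0$ such that
\begin{align}
\label{eq.poly}
\dim W-\dim U\le\gamma+\sum_l\mu_l(\dim\bPi_lW-\dim\bPi_lU)
\end{align}
for all rational $W$ with $U\subset W\subset U'$. Only finitely many of these inequalities are distinct, so $\sP(U,U')$ is a polyhedron. We claim that each of its points satisfies
\begin{align}
\label{eq.claim}
h(U)-h(U')\lesssim\gamma\Delta+\sum_l\mu_l\,[h(U+\sK_l)-h(U'+\sK_l)],
\end{align}
with a constant that may depend on the point.

We use induction on $\dim U'-\dim U$; the case $U=U'$ is trivial. The brackets are $\gtrsim0$ by (b), and every point of the polyhedron dominates a convex combination of its vertices. It is therefore enough to treat a vertex.

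Suppose that \eqref{eq.poly} is tight at this vertex for some $W\ne U,U'$. Then $(\gamma,\bs\mu)\in\sP(U,W)$. Subtracting the tight inequality from the others shows that $(0,\bs\mu)\in\sP(W,U')$. Adding the two instances of \eqref{eq.claim} gives the claim.

Otherwise, the only constraints that can be tight are the sign constraints and the one with $W=U'$, so the vertex has at most one non-zero coordinate. If $\bs\mu=0$, then $\gamma\ge\dim U'-\dim U$ and (b) gives the claim. Suppose that only $\mu_l$ is non-zero. Taking $W=U'$ in \eqref{eq.poly} gives $\mu_l\ge1$. The subspace $W=U'\cap(U+\sK_l)$ has $\bPi_lW=\bPi_lU$, so \eqref{eq.poly} forces $W=U$. Now (a), applied to $U'$ and $U+\sK_l$, gives
\[
h(U)-h(U')\lesssim h(U+\sK_l)-h(U'+\sK_l),
\]
and the claim follows.

By linear programming duality, the maximum of $\sum_Vw(V)\dim V$ under the first two conditions in \eqref{eq.BL} equals the minimum of $\gamma\Delta+\sum_l\mu_lf_l$ over $\sP(0,E)$. The minimum is attained at a vertex, where \eqref{eq.claim} and (c) give the result. The induction uses finitely many points and subspaces, chosen independently of $h,\Delta,f_l$, which proves the statement about the constant.
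\end{proof}

\begin{lemma}
\label{lem.alph}
For every finite $\Theta\subset\mathbb F$ and $\eps>0$, there is a finite $\sA\subset\mathbb F$ with $|\sA|\ge2$ such that $|\theta_1\sA+\dots+\theta_q\sA|\le|\sA|^{1+\eps}$ for all $q\le m$ and $\theta_1,..,\theta_q\in\Theta$.
\end{lemma}
\begin{proof}
Let $G_D$ be the additive group generated by the monomials of degree at most $D$ in the elements of $\Theta$. It is free abelian, and its rank $\rho_D\ge1$ grows at most polynomially in $D$. Hence $\rho_{D+1}\le(1+\eps/2)\rho_D$ for some $D$. Fix bases of $G_D$ and $G_{D+1}$. Let $\sA$ consist of the elements of $G_D$ with coordinates in $\{0,..,Q-1\}$, so that $|\sA|=Q^{\rho_D}$. Each sum in question lies in $G_{D+1}$ and has coordinates $O(Q)$, so it takes $O(Q^{\rho_{D+1}})$ values. Take $Q$ large.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}, Part 1}

Fix a code. For $i=0..K+1$, let $Z_i$ be the collection of the matrices $\lfloor e^{-s_{i'}/2}\bX\rfloor$, $i\le i'\le K+1$. The TPC and Lemma~\ref{lem.ent} give $\En(Z_{K+1})\le cN$.

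Fix a layer $i\le K$ and write $[\bA]=\lfloor e^{-s_i/2}\bA\bX\rfloor$. If $\ker\bA\subset\ker\bB$, then $\bB$ factors through $\bA$. Thus $[\bA]$ determines $[\bB]$ up to a bounded error per entry, and Lemma~\ref{lem.ent} gives
\begin{align}
\label{eq.det}
\En([\bB]\,|\,[\bA])\le cN,
\end{align}
where $c$ depends on $\bA,\bB$ only. Let $\bQ_U$ be the orthogonal projector with kernel $U$, and set
\[
E=\sN_i,\qquad h(U)=\tfrac1N\En([\bQ_U]\,|\,Z_{i+1}),\qquad f_{il}=\tfrac1N\En([\bPi_l]\,|\,Z_{i+1}).
\]
We check the hypotheses of Lemma~\ref{lem.BL} with $\Delta=\Delta_i$ and $f_l=f_{il}$.

In the sense of \eqref{eq.det}, the pair $[\bQ_U],[\bQ_V]$ determines $[\bQ_{U\cap V}]$, and each member of the pair determines $[\bQ_{U+V}]$. So (a) follows from submodularity of entropy. The lower bound in (b) follows from \eqref{eq.det}. For the upper bound, choose $\bB$ with $\dim V-\dim U$ rows and $V\cap\ker\bB=U$. By \eqref{eq.det}, $h(U)-h(V)\lesssim\En([\bB]|Z_{i+1})/N$. Given $Z_{i+1}$, each entry of $[\bB]$ is known up to $ce^{\Delta_i/2}$, and Lemma~\ref{lem.ent} completes (b). Finally, (c) follows from \eqref{eq.det}, since $\sK_l=\ker\bQ_E\cap\ker\bPi_l$.

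We also have $h(E)\lesssim0$. For $i=0$, $\bQ_E=0$. For $i\ge1$, $\bQ_E$ factors through the stack of $\bH_{21},..,\bH_{2i}$, so \eqref{eq.PC} gives $\E\|\bQ_E\bX\|^2\le cN\min\{P_{Ii},P_T\}\le cNe^{s_i}$, and Lemma~\ref{lem.ent} applies.

Lemma~\ref{lem.BL} now provides weights $w_i$ of total mass at most $\Delta_i$, with fronthaul loads at most $f_{il}$, and with
\[
\tfrac1N\En(Z_i|Z_{i+1})=h(0)\le b_i+c.
\]
Since $[\bPi_l]$ is a function of $Z_i$ and also of $\bPi_l\bX$,
\[
N\sum_if_{il}\le\sum_iI(\bPi_l\bX;Z_i|Z_{i+1})\le\En(\bPi_l\bX)\le NF_l.
\]
The weights therefore form an allocation. Given $Z_i$, each entry of $\bX$ is known up to $\sqrt2e^{s_i/2}$. With $\bY_S$ denoting the outputs of the receivers in $S$, Fano's inequality gives
\[
NR(S)-o(N)\le I(\bX;\bY_S)\le\En(Z_i)+I(\bX;\bY_S|Z_i)\le N\Big(\sum_{i'\ge i}b_{i'}+n_Ss_i+c\Big)
\]
for all $S$ and $i=0..K+1$. For large $N$, this is \eqref{eq.region} up to a constant. There are finitely many orderings of the primary users, so one constant serves all budgets.

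\subsection{Proof of Theorem \ref{thm.main}, Part 2}

Constants in this subsection may depend on $\eps$. Fix $(R_j)\in\sR$ and an allocation satisfying \eqref{eq.region}.

\emph{Step 1: simplifying the allocation.} For any $V\subset\sN_i$, the function $h(U)=\dim V-\dim(V\cap U)$ satisfies the hypotheses of Lemma~\ref{lem.BL} with $E=\sN_i$, $\Delta=1$, $f_l=\dim\bPi_lV$ and zero constants. So a unit weight on $V$ can be replaced by weights on rational subspaces, without raising any load in \eqref{eq.alloc} or lowering the payload. Discard the zero subspace. In each layer, fix one rational representative for each possible vector $(\dim V,\dim\bPi_1V,..,\dim\bPi_LV)$, and move all weights to the representatives. Each representative has a basis matrix $\bB_V$ with entries in $\mathbb F$. This finite list of matrices does not depend on the budgets, once the ordering of the primary users is fixed. If some $b_i$ exceeds $R_\Sigma$, scale $w_i$ down until $b_i=R_\Sigma$; this preserves \eqref{eq.region}.

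\emph{Step 2: the constellation.} Apply Lemma~\ref{lem.alph} to the entries of all $\bB_V$, and put $\alpha=\log|\sA|$. For each pair $(i,V)$, create
\[
T_{iV}=\Big\lfloor\frac{w_i(V)}{(1+\eps)\alpha}\Big\rfloor
\]
streams. Their total number satisfies $T\le cR_\Sigma$. Stream $\nu$, with layer $i(\nu)$ and subspace $V(\nu)$, carries $\bv_\nu=\bB_{V(\nu)}\ba_\nu$. All entries of all $\ba_\nu$ are independent and uniform on $\sA$. The channel input is
\begin{align}
\label{eq.input}
\bx=\sigma\sum_\nu t_\nu\sqrt{p_{i(\nu)}}\,\bv_\nu,\qquad p_i=e^{s_{i+1}}-1,\qquad\sigma=\frac{c_0}{1+T},
\end{align}
where the complex gains $t_\nu$ will be fixed below so that $\sum_\nu|t_\nu|\le2^{J+1}T$.

Primary user $k$ sees only the layers $i<k$, for which $p_i\le P_{Ik}$. Also, $p_i\le P_T$ for all $i$. For a small constant $c_0$, every value of $\bx$ therefore satisfies $\|\bx\|^2\le P_T$ and $\|\bH_{2k}\bx\|^2\le P_{Ik}$. The vector $\bPi_l\bv_\nu$ is determined by $\dim\bPi_lV(\nu)$ of its entries, and each entry takes at most $e^{(1+\eps)\alpha}$ values. By \eqref{eq.alloc}, $\bPi_l\bx$ takes at most $e^{F_l}$ values. Hence \emph{every} code over this constellation satisfies \eqref{eq.FH} and \eqref{eq.PC}.

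\emph{Step 3: collisions.} Let $\bu_j=\lfloor\bH_{1j}\bx\rfloor$ and $\bu_S=\lfloor\bH_S\bx\rfloor$. Primes denote an independent copy of the data, sent with the same gains. Put $\pi_S=\Pr\{\bu_S=\bu_S'\}$ and $\bs\delta_\nu=\bv_\nu-\bv_\nu'$. Draw the gains independently from $\mathcal{CN}(0,1)$. Given the data, $\bx-\bx'$ is Gaussian with covariance $\bs\Sigma=\sigma^2\sum_\nu p_{i(\nu)}\bs\delta_\nu\bs\delta_\nu^+$. A collision implies $\|\bH_S(\bx-\bx')\|^2\le2n_S$, so
\begin{align}
\label{eq.coll}
\E\,\pi_S\le e^{2n_S}\,\E\,e^{-\|\bH_S(\bx-\bx')\|^2}=e^{2n_S}\,\E\,|\bI+\bH_S\bs\Sigma\bH_S^+|^{-1}.
\end{align}

Let $U_i$ be the span of the $\bs\delta_\nu$ with $i(\nu)\ge i$. The $\bs\delta_\nu$ lie in a finite subset of $\mathbb F^m$ that does not depend on the budgets. So the chain $U_0\supset\dots\supset U_K$ consists of rational subspaces and has a bounded number of possible values. We estimate the contribution of each value to \eqref{eq.coll}.

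Choose a basis of $U_i$ among the $\bs\delta_\nu$ with $i(\nu)\ge i$. By \eqref{eq.GP}, the sum of $\bH_S\bs\delta_\nu\bs\delta_\nu^+\bH_S^+$ over this basis has rank $\rho_i=\min\{n_S,\dim U_i\}$. By finiteness, its non-zero eigenvalues are bounded below by a constant. Since $p_i$ is non-decreasing in $i$, the matrix $\bI+\bH_S\bs\Sigma\bH_S^+$ has at least $\rho_i$ eigenvalues that are no smaller than $e^{s_{i+1}-c}(1+T)^{-2}$. For the $q$-th largest eigenvalue, use the largest $i$ with $\rho_i\ge q$, and note that $s_{i+1}=\sum_{i'\le i}\Delta_{i'}$. All other eigenvalues are at least $1$. This gives
\begin{align}
\label{eq.logdet}
\log|\bI+\bH_S\bs\Sigma\bH_S^+|\ge\sum_i\rho_i\Delta_i-2n_S\log(1+T)-c.
\end{align}

An affine subspace of dimension $r$ contains at most $|\sA|^r$ points with all coordinates in $\sA$. Hence $\Pr\{\bs\delta_\nu\in U\}\le e^{-\alpha(\dim V(\nu)-\dim U)}$ for any fixed $U$. The probability that all differences of layer $i$ lie in a prescribed $U_i$ is thus at most
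\begin{align}
\label{eq.flag}
\exp\Big\{-\alpha\sum_VT_{iV}(\dim V-\dim U_i)\Big\}\le\exp\Big\{-\frac{b_i}{1+\eps}+\Delta_i\dim U_i+c\Big\}.
\end{align}
For a prescribed chain, let $i^*$ be the least $i$ with $\dim U_i\le n_S$, or $K+1$ if there is none. Then $\rho_i=n_S$ for $i<i^*$ and $\rho_i=\dim U_i$ for $i\ge i^*$. Multiply \eqref{eq.flag} over the independent layers $i\ge i^*$ and combine it with \eqref{eq.logdet}. The terms $\Delta_i\dim U_i$ cancel, and the chain contributes at most
\[
(1+T)^{2n_S}\exp\Big\{-n_Ss_{i^*}-\sum_{i\ge i^*}\frac{b_i}{1+\eps}+c\Big\}\le(1+T)^{2n_S}\exp\Big\{-\frac{R(S)}{1+\eps}+c\Big\},
\]
by \eqref{eq.region}. The same bound, with a larger $c$, holds for $\E\,\pi_S$.

By Markov's inequality, there is a choice of gains for which $\sum_\nu|t_\nu|$ and all $2^J-1$ numbers $\pi_S$ are at most $2^{J+1}$ times their means. Fix it. Since $T\le cR_\Sigma$, we have $2n_S\log(1+T)\le\eps R_\Sigma+c$. Therefore,
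\begin{align}
\label{eq.HuS}
\En(\bu_S)\ge-\log\pi_S\ge R(S)-2\eps R_\Sigma-c\qquad\forall S.
\end{align}

\emph{Step 4: coding.} We use Marton's inner bound for several receivers \cite{Marton}, \cite[Ch.~8]{EK}. It states that positive rates $R_j'$, for $j$ in a set of served receivers, are achievable if
\[
R'(S)<\En(\bu_S)-\sum_{j\in S}\En(\bu_j|\by_j)
\]
for every non-empty subset $S$ of that set. By Lemma~\ref{lem.ent}, $\En(\bu_j|\by_j)\le c$. Set $R_j'=R_j-2\eps R_\Sigma-c_\eps$ with $c_\eps$ large, and serve the receivers with $R_j'>0$. The conditions hold by \eqref{eq.HuS}. Replacing $\eps$ by $\eps/2$ completes the proof.

\subsection{Proof of Proposition \ref{prop.exact}}

By duality, $C_\infty$ is the maximum of $\sum_Vw(V)\dim V$ over weights on subspaces of $\sN_K$ with $\sum_Vw(V)\dim\bPi_lV\le F_l$ for all $l$.

If all $P_{Ik}=0$, the columns of every codeword lie in $E=\sN_K$. The function $h(U)=\En(\bQ_U\bX)/N$ satisfies the hypotheses of Lemma~\ref{lem.BL} with $\Delta=h(0)$, $f_l=F_l$ and zero constants, and $h(E)=0$. Hence $\En(\bX)\le NC_\infty$, and Fano's inequality gives $R_\Sigma\le C_\infty$.

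For achievability, fix a receiver $j$ and a number $t>1$. With fronthaul $tF_l$ and large enough $P_T$, the polytope $\sR$ contains the point with $R_j=tC_\infty$ and all other rates zero. Theorem~\ref{thm.main} achieves the rate $(1-\eps)tC_\infty-c_\eps$. Use this code during a fraction $1/t$ of the time and stay silent otherwise. The fronthaul load is then $F_l$ and the rate is $(1-\eps)C_\infty-c_\eps/t$. Let $t\to\infty$, then $\eps\to0$, and time-share between the receivers.

These codes are admissible for any $P_{Ik}$. The upper bound for arbitrary $P_{Ik}$ follows from part 1 of Theorem~\ref{thm.main} with $i=0$ in \eqref{eq.region}, because $b_K\le C_\infty$ and $\sum_{i<K}b_i\le ms_K$.

\subsection{Proof of Corollary \ref{cor.cut}}

Give unit $l$ one antenna $(l,A)$ for each $q$-element set $A\subset\{1..L\}$ containing $l$. The primary users observe all differences $x_{l,A}-x_{l',A}$. Then $\sN_K$ consists of the vectors $x_{l,A}=z_A$, with free coordinates $z_A$. Take any receiver in general position.

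On a subspace $V\subset\sN_K$, some $\dim V$ of the coordinates $z_A$ are linearly independent, and each of them is seen by $q$ units. Hence $\sum_l\dim\bPi_lV\ge q\dim V$, so $\mu_l=1/q$ is feasible in \eqref{eq.Cinf}. The choice $V=\sN_K$ has $\dim\bPi_lV=(q/L)\dim V$ and forces $\sum_l\mu_l\ge L/q$. Thus $C_\infty=LF/q$.

In \eqref{eq.cut}, take independent Gaussian $z_A$ of growing variance. If $|\Omega|\le L-q$, some $A$ is disjoint from $\Omega$. By \eqref{eq.GP}, $z_A$ reaches the receiver, so the mutual information tends to infinity. Every other cut has value at least $(L-q+1)F$.

\subsection{Proof of Proposition \ref{prop.all}}

Given a code, choose $\bs t\in\mathbb C^N$ so that multiplication by $\bs t$ is injective on the finitely many values of $\bH_1\bX$. Then $\bv=\bX\bs t\in\sN_K$ satisfies $\En(\bPi_l\bv)\le NF$ and $\En(\bH_1\bv)=\En(\bH_1\bX)\ge NR-o(N)$. This proves the converse.

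For achievability, fix $\bv$. A generic linear combination of $q$ independent copies of $\bv$ multiplies all entropies in \eqref{eq.SD} by $q$. We may thus assume that $F_0=\max_l\En(\bPi_l\bv)\ge F$. Given $\delta>0$, amplify $\bv$ until $I(\bv;\by_1)\ge\En(\bH_1\bv)-\delta$. This mutual information is achievable with strongly typical codewords, which need fronthaul at most $F_0+\delta$. Use such a code during a fraction $F/(F_0+\delta)$ of the time, and let $\delta\to0$.

\subsection{Proof of Proposition \ref{prop.single}}

By the condition on the minors, any $d$ coordinates parametrize $\sN_K$. Hence $\dim V\le\sum_{l\le d}\dim\bPi_lV$ for $V\subset\sN_K$. Since $\dim\bPi_lV\le1$, every allocation has $b_K\le\sum_{l\le d}\min\{F_l,s\}$. The upper bound follows from \eqref{eq.region} with $i=0$ and $i=K+1$, using $\sum_{i<K}b_i\le ms_K$.

For the lower bound, we may set all $P_{Ik}=0$, so that $\Delta_K=s$. For $q=1..d$, let $V_q=\{\bx\in\sN_K:x_1=\dots=x_{q-1}=0\}$, which has dimension $d-q+1$. Give it the weight $\min\{F_q,s\}-\min\{F_{q-1},s\}$, with $F_0=0$. Unit $l$ is charged only for $q\le\min\{l,d\}$, so \eqref{eq.alloc} holds. The payload is $\sum_{q\le d}\min\{F_q,s\}$. Thus $\bar C\in\sR$, and Theorem~\ref{thm.main} applies.

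In part 2, constants may depend on the $P_{Ik}$. Renumber the units so that $r_1\ge\dots\ge r_m$. Each of $x_1,..,x_K$ is a fixed linear function of $x_{K+1},..,x_m$ and $\bH_2\bx$, and $\bH_2\bx$ has bounded power. So $r_1\le c(1+r_{K+1})$. Moreover, for $l\le K$, the variance of $x_l$ given $x_{K+1},..,x_m$ is at most $\min\{r_l,c\}$. The Schur complement formula and Hadamard's inequality give
\[
\sum_l\log r_l-\log|\bR|\ge\sum_{l\le K}\log\frac{r_l}{\min\{r_l,c\}}\ge K\log(1+r_1)-c.
\]
Since $R\le\log(1+cr_1)$, \eqref{eq.MC} yields $(K+1)R\le mF+c$.

\subsection{Proof of Theorem \ref{thm.second}, Converse}

Write $P=P_T$, and note that $\log P\ge2$. For almost all $\bH_2$, the null space has the form $x_{d+k}=\sum_{q\le d}\omega_{kq}x_q$ with all $\omega_{kq}\ne0$. Rescale the antenna signals to $a_q=\omega_{1q}x_q$ and $z_k=(\omega_{11}/\omega_{k1})x_{d+k}$. Then
\begin{align}
\label{eq.norm}
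z_k=\sum_{q=1}^d\theta_{kq}a_q,\qquad\theta_{kq}=\frac{\omega_{kq}\omega_{11}}{\omega_{k1}\omega_{1q}},\qquad y=\bg^T\ba+\xi.
\end{align}
Here $\theta_{1q}=\theta_{k1}=1$, and the other $\tau$ coefficients form a vector $\bs\theta$. For fixed $\bH_2$, the vector $\bg\in\mathbb C^d$ is a surjective linear function of $\bH_1$. By Fubini's theorem, a property of almost all $(\bs\theta,\bg)$ holds for almost all channels. For the converse, we need only that the entries of $\bs\theta$ are algebraically independent.

Let $\mathcal E(A,B)$ be the number of solutions of $a+b=a'+b'$ with $a,a'\in A$ and $b,b'\in B$. We use two known results on finite sets $A$ in a torsion-free abelian group; in both, $Q\ge2$ and $c$ is absolute.

$\bullet$ Balog--Szemer\'edi--Gowers \cite[Sec.~2.5]{TV}: if $\mathcal E(A,A)\ge|A|^3/Q$, then some $A'\subset A$ has $|A'|\ge Q^{-c}|A|$ and $|A'+A'|\le Q^c|A'|$.

$\bullet$ Weak polynomial Freiman--Ruzsa \cite[Thm.~1.3]{GGMT}: if $|A+A|\le Q|A|$, then some $A'\subset A$ has $|A'|\ge Q^{-c}|A|$ and affine dimension over $\mathbb Q$ at most $c\log Q$.

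\emph{Step 1: a structured subcode.} Take a sequence of codes of rate $R$ with vanishing error. For large $N$, at least half of the codewords have error probability at most $1/4$ and energy at most $4NP$. Keep only these; they are distinct. Now $a_q,z_k\in\mathbb C^N$ denote the rescaled rows of a codeword. Each takes at most $M=e^{NF}$ values, and $a_1,..,a_d$ determine the codeword, so $R\le dF$. Put $\Lambda=2e^{N(dF-R)}\ge2$. There are at least $M^d/\Lambda$ codewords.

Let $A$ be the set of values of $a_1$ that occur in at least $M^{d-1}/(2\Lambda)$ codewords, and let $B$ be the set of values of $a_2$. At least $M^d/(2\Lambda)$ codewords have $a_1\in A$. For some fixed $a_3,..,a_d$, they give at least $M^2/(2\Lambda)$ distinct pairs $(a_1,a_2)\in A\times B$. By \eqref{eq.norm} with $k=1$, the sum $a_1+a_2$ takes at most $M$ values on these pairs. Two applications of the Cauchy--Schwarz inequality give
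\[
\Big(\frac{M^3}{4\Lambda^2}\Big)^2\le\mathcal E(A,B)^2\le\mathcal E(A,A)\,\mathcal E(B,B)\le\mathcal E(A,A)M^3.
\]
Thus $M^3\ge|A|^3\ge\mathcal E(A,A)\ge M^3/(16\Lambda^4)$. The two quoted results give a set $A'\subset A$ with $|A'|\ge\Lambda^{-c}M$, contained in a translate of a $\mathbb Q$-subspace $\Gamma^*\subset\mathbb C^N$ of dimension at most $c\log\Lambda$. Let $\bX$ be uniform on the codewords with $a_1\in A'$. With $\eta=c\log\Lambda$ for a large enough $c$,
\begin{align}
\label{eq.eta}
\En(\bX)\ge d\log M-\eta,\qquad\dim_{\mathbb Q}\Gamma^*\le\eta.
\end{align}

\emph{Step 2: approximate invariance.} For a $\mathbb Q$-subspace $\Gamma\subset\mathbb C^N$, put $h(\Gamma)=\En(a_1\bmod\Gamma)$. This function is non-increasing and submodular, and $h(\Gamma^*)=0$. Fix $k$ and $q\ne q'$, and let $Z$ consist of $z_k$ and the rows $a_r$ with $r\ne q,q'$. Together, $Z$ and $a_q$ determine $\bX$, and $Z$ has $d-1$ rows. So $I(a_q;Z)\le\eta$ by \eqref{eq.eta}. Since $Z$ determines $\theta_{kq}a_q+\theta_{kq'}a_{q'}$,
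\begin{align}
\label{eq.swap}
\En(\theta_{kq}a_q\bmod\Gamma)\le\En(\theta_{kq}a_q\bmod\Gamma\,|\,Z)+\eta\le\En(\theta_{kq'}a_{q'}\bmod\Gamma)+\eta.
\end{align}
Let $\theta=\theta_{kq}$ with $k,q\ge2$. Using \eqref{eq.swap} for row $1$ and then for row $k$, we obtain
\begin{align}
\label{eq.inv}
h(\theta^{-1}\Gamma)\le\En(a_q\bmod\theta^{-1}\Gamma)+\eta=\En(\theta a_q\bmod\Gamma)+\eta\le h(\Gamma)+2\eta.
\end{align}

\emph{Step 3: adjoining the coefficients one at a time.} For a subfield $\mathbb K\subset\mathbb C$ and $\lambda>0$, let $\psi_{\mathbb K}(\lambda)$ be the minimum of
\[
\Phi(\Gamma)=h(\Gamma)+\lambda\dim_{\mathbb K}\Gamma
\]
over finite-dimensional $\mathbb K$-subspaces of $\mathbb C^N$. It is attained because $h$ takes finitely many values. Let an entry $\theta$ of $\bs\theta$ be transcendental over $\mathbb K$. We claim that, for every integer $D\ge1$,
\begin{align}
\label{eq.psi}
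\psi_{\mathbb K(\theta)}(D\lambda)\le2\psi_{\mathbb K}(\lambda)+2D\eta.
\end{align}
Let $\Gamma_0$ minimize $\Phi$, and put $\Gamma_{j+1}=\Gamma_0\cap\theta^{-1}\Gamma_j$. Submodularity, the minimality of $\Gamma_0$ and \eqref{eq.inv} give
\[
\Phi(\Gamma_{j+1})\le\Phi(\Gamma_0)+\Phi(\theta^{-1}\Gamma_j)-\Phi(\Gamma_0+\theta^{-1}\Gamma_j)\le\Phi(\theta^{-1}\Gamma_j)\le\Phi(\Gamma_j)+2\eta.
\]
Hence the $\mathbb K(\theta)$-span $\Gamma'$ of $\Gamma_D$ has $h(\Gamma')\le h(\Gamma_D)\le\psi_{\mathbb K}(\lambda)+2D\eta$. Choose a $\mathbb K(\theta)$-basis of $\Gamma'$ inside $\Gamma_D$. The products of its elements with $1,\theta,..,\theta^D$ lie in $\Gamma_0$ and are independent over $\mathbb K$. So $D\lambda\dim_{\mathbb K(\theta)}\Gamma'\le\lambda\dim_{\mathbb K}\Gamma_0\le\psi_{\mathbb K}(\lambda)$, which proves \eqref{eq.psi}.

Set $D=\lceil(\log P)^{1/(\tau+1)}\rceil$. The subspace $\Gamma^*$ shows that $\psi_{\mathbb Q}(D)\le D\eta$. Apply \eqref{eq.psi} once for each of the $\tau$ entries of $\bs\theta$, and take the complex span of the last minimizer. This gives a complex subspace $W\subset\mathbb C^N$, of dimension $\rho$, with
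\begin{align}
\label{eq.W}
h(W)+\rho\log P\le h(W)+\rho D^{\tau+1}\le3\cdot2^\tau D\eta.
\end{align}

\emph{Step 4: the rate.} By \eqref{eq.swap}, the rows $a_1,..,a_d$ modulo $W$ have joint entropy at most $d(h(W)+\eta)$. Given them, the noiseless received sequence is known except for its component in $W$, whose energy is at most $cNP$. Therefore,
\[
I(\bX;\bY)\le d(h(W)+\eta)+\rho\log\Big(1+\frac{cNP}{\rho}\Big)\le d(h(W)+\eta)+\rho\log(1+cP^2)+\frac NP,
\]
where we used $1+xy\le(1+x)(1+y)$, and the terms with $\rho$ vanish if $\rho=0$. By \eqref{eq.W}, this is at most $cD\eta+N/P$. On the other hand, every codeword has error probability at most $1/4$, so Fano's inequality gives $I(\bX;\bY)\ge\frac34(NdF-\eta)-\log2$. Dividing by $N$ and letting $N\to\infty$,
\[
F\le\tfrac34dF-\tfrac1P\le cD(dF-R).
\]
Since $D\le2(\log P)^{1/(\tau+1)}$, this is the left inequality in \eqref{eq.second}.

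\subsection{Proof of Theorem \ref{thm.second}, Achievability}

We use the following theorem of Amoroso \cite{Amo} (see also \cite{Mik}). For almost every $\bs\theta\in\mathbb C^\tau$, there is $c$ such that every non-zero polynomial $p$ with integer coefficients satisfies
\begin{align}
\label{eq.Amo}
\log|p(\bs\theta)|\ge-c\,(1+\deg p+\log\operatorname{ht}p)^{\tau+1},
\end{align}
where $\operatorname{ht}p$ is the largest modulus of a coefficient.

Let $\sA_j$ be the set of values at $\bs\theta$ of the polynomials with degree less than $j$ in each variable and coefficients in $\{0,..,2^j-1\}$. Then $\log|\sA_j|=\alpha_j$, where $\alpha_j=j^{\tau+1}\log2$. By \eqref{eq.Amo}, distinct $\ba,\ba'\in\sA_j^d$ satisfy $\|\ba-\ba'\|\ge e^{-c\alpha_j}$. In a fixed ball, the vectors $\bg$ with $|\bg^T(\ba-\ba')|\le\delta\|\ba-\ba'\|$ have measure $O(\delta^2)$, and there are at most $e^{2d\alpha_j}$ pairs. By the Borel--Cantelli lemma, for almost every $\bg$ there is $\kappa>0$ such that
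\[
|\bg^T(\ba-\ba')|^2>4e^{-\kappa\alpha_j}\quad\text{for all $j\ge1$ and all distinct }\ba,\ba'\in\sA_j^d.
\]
For $j\le D$, the set $\sA_D^d$ is a disjoint union of translates of $\sA_j^d$. A disc of radius $e^{-\kappa\alpha_j/2}$ contains $\bg^T\ba$ for at most one $\ba$ in each translate. For independent $\ba,\ba'$ uniform on $\sA_D^d$, it follows that
\begin{align}
\label{eq.ball}
\Pr\{|\bg^T(\ba-\ba')|^2\le e^{-\kappa\alpha_j}\}\le e^{-d\alpha_j},\qquad j=1..D.
\end{align}

Fix the constant $T=\lceil2^{\tau+1}\kappa\rceil+1$, and let $D$ be the least integer with $Td\alpha_D\ge\log P$. Then $D=\Theta((\log P)^{1/(\tau+1)})$. In \eqref{eq.norm}, send
\[
\ba=\sigma\sum_{\nu=1}^Tt_\nu\ba_\nu,\qquad\sigma^2=Pe^{-c_0D},
\]
with independent $\ba_\nu$ uniform on $\sA_D^d$. Elements of $\sA_D$ have modulus at most $e^{cD}$, so the TPC holds if $c_0$ is large and $\sum_\nu|t_\nu|\le4T$. For each $\nu$, the contribution to any antenna is a fixed multiple of a polynomial in $\bs\theta$ with degree at most $D$ in each variable and integer coefficients in $[0,d2^D)$. Hence the fronthaul $F_0=T(D+1)^\tau\log(d2^D)$ suffices. By the choice of $D$,
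\begin{align}
\label{eq.F0}
\log P\le dF_0\le(1+c/D)\log P.
\end{align}

Let $u=\lfloor\bg^T\ba\rfloor$, let $\pi$ be its collision probability, and put $\zeta=\max_\nu|\bg^T(\ba_\nu-\ba_\nu')|^2$. With Gaussian gains, $\E\,\pi\le e^2\,\E(1+\sigma^2\zeta)^{-1}$, as in \eqref{eq.coll}. Split this expectation according to the least $j\in\{1..D\}$ with $\zeta>e^{-\kappa\alpha_j}$, if there is one. By \eqref{eq.ball}, with $\alpha_0=0$,
\[
\E(1+\sigma^2\zeta)^{-1}\le e^{-Td\alpha_D}+\sigma^{-2}\sum_{j=1}^De^{\kappa\alpha_j-Td\alpha_{j-1}}.
\]
For $j\ge2$, we have $\alpha_j\le2^{\tau+1}\alpha_{j-1}$, so the $j$-th term of the sum is at most $e^{-\alpha_{j-1}}$. The sum is thus bounded, and $\E\,\pi\le e^{cD}/P$. By Markov's inequality, we can fix gains with $\sum_\nu|t_\nu|\le4T$ and $\pi\le4e^{cD}/P$. Lemma~\ref{lem.ent} then gives
\[
I(\bx;y)\ge\En(u)-\En(u|y)\ge\log P-cD\ge(1-c/D)\log P,
\]
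where the last step uses $D^2\le D^{\tau+1}\le c\log P$. By \eqref{eq.F0}, $F\le F_0$. Signaling during a fraction $F/F_0$ of the time gives $C\ge dF(1-c/D)$, which is the right inequality in \eqref{eq.second}.

\end{document}
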